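# Between Logarithmic and Linear: The Regret Exponents of Conservative Mean-Variance Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the conservative mean-variance bandit problem (MV-CBP), the empirical mean-variance of the received rewards must always stay above a fraction $1-\alpha$ of a default arm's value $\mathrm{MV}_0$. Du, Wang and Huang (2021) bound the cost of this constraint by a $T$-independent additive regret when $\alpha\mathrm{MV}_0>2$. We determine how large the cost becomes without that assumption. If the constraint may fail with probability $1/T$, then on every nondegenerate instance the optimal regret is either linear or $\tilde\Theta(T^{1-2^{-k}})$, where $k$ counts explicit bottlenecks between the default arm and the best arm. All the rates $T^{1/2},T^{3/4},T^{7/8},\dots$ occur, even with known reward distributions, and one algorithm attains them without knowing the instance. If the constraint must hold with certainty, one bottleneck forces linear regret. If the learner is also told the reward range and starts from the default, then every exponent in $(1/2,1)$ is optimal on some instance with a single regular arm.

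## 1 Introduction

A bandit algorithm deployed alongside an established policy is often required to stay competitive with that policy while it learns. Conservative bandits (Wu et al. 2016) express this requirement as a floor on cumulative reward. Du, Wang and Huang (2021) impose the floor on the realized sample path and extend it to the mean-variance criterion. Their algorithm MV-CUCB pays only a $T$-independent additive regret, provided that $\alpha\mathrm{MV}_0>2$. For rewards in $[0,1]$, this slack is more than eight times the largest possible variance.

In this paper, we study MV-CBP with arbitrary slack. Moving between arms with different means creates variance. A fund that migrates from a deposit to a better asset may therefore have to pass through a track record worse than either. When even the best route touches the floor, we call the point of contact a *bottleneck*.

A bottleneck can be passed only when a mean-zero fluctuation favors the learner. With probability of order $n^{-1/2}$, the wait at the first bottleneck lasts $n$ rounds. That wait creates a deficit of order $n$ at the second bottleneck, which takes about $n^2$ rounds to clear. The third then takes $n^4$ rounds, and so on. We show that no algorithm avoids this repeated squaring and that it accounts for the whole regret exponent.

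| Instances | Probability of safety | Cumulative regret | Source |
|---|---|---|---|
| No constraint | not required | $\Theta(\ln T)$ | Vakili and Zhao (2016) |
| $\alpha\mathrm{MV}_0>2$ | $1$ | $O(\ln T)$ | Du, Wang and Huang (2021) |
| $k\ge0$ bottlenecks | $1-1/T$ | $\tilde\Theta(T^{1-2^{-k}})$ | Theorems 1 and 2 |
| Blocked | $1-1/T$ | $\Theta(T)$ | Theorem 1 |
| $k\ge1$ bottlenecks | $1$ | $\Theta(T)$ | Theorem 3 |
| One-arm family, known range, start on default | $1$ | $T^{1-\theta+o(1)}$, any $\theta\in(0,\frac12)$ | Theorem 4 |

*Table 1: Instance-dependent regret for mean-variance bandits. $\tilde\Theta$ omits powers of $\ln T$.*

We make three contributions.

- We prove an $\Omega(T^{1-2^{-k}})$ lower bound for every nondegenerate instance with $k\ge1$ bottlenecks, and construct $K$-armed instances with $k=K$.
- We design an algorithm, MV-Relay, that matches this bound up to logarithms. This gives the optimal exponent of every nondegenerate instance.
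- We show that requiring certainty changes the exponent. In a model with known reward range, the exponent solves an explicit integral equation and takes a continuum of values.

### 1.1 Related Work

**Conservative Bandit Literature.** For floors on the mean reward, safety costs an additive term that is at most polylogarithmic in $T/\delta$ (Wu et al. 2016; Kazerouni et al. 2017). Yang et al. (2022) prove lower bounds that match up to logarithms. The closest work is Du, Wang and Huang (2021), whose model we use. We know of no published lower bound specific to MV-CBP.

**Mean-variance Bandit Literature.** Sani, Lazaric and Munos (2012) introduce the unconstrained problem and identify the variance created by switching arms. Vakili and Zhao (2016) obtain its instance-dependent rate $\ln T$ and its worst-case rate $T^{2/3}$.

**Reachability and Degeneracy Literature.** Fournier et al. (2017) study approachability when the average payoff must remain in an open, possibly non-convex set. The use of intermediate targets and the distinction between certain and high-probability reachability both appear there. Hosseini, Abbasi-Yadkori and Vakili (2026) show that sliding-window constraints can force linear regret, and that they cost an additive term when transitions have bounded length. In knapsack problems, a zero-drift arm can force $\sqrt T$ regret (Kumar and Kleinberg 2022), and degeneracy can produce a continuum of exponents below $1/2$ (Zhang 2026). These works do not give the exponents between $1/2$ and $1$ found here.

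Our probabilistic tools are classical. We use optional stopping at a moving boundary (see Denisov, Sakhanenko and Wachtel 2018), a form of the weak-type inequality of Burkholder (1966), and power test functions in the manner of Lamperti (1960). We prove the versions we need.

## 2 Problem Formulation

**MV-CBP.** The default arm $0$ pays a known constant $\mu_0\in(0,1)$. Each regular arm $i\in[K]$ pays i.i.d. rewards from an unknown law $\nu_i$ on $[0,1]$, with mean $\mu_i$ and variance $\sigma_i^2$. Let $\mathrm{MV}_i=\rho\mu_i-\sigma_i^2$. The learner knows $\rho>0$, $\alpha\in(0,1)$ and $T$. Write $r_t$ for the reward in round $t$ and $\bar r_t$ for the average of the first $t$ rewards. The constraint is

$$\widehat{\mathrm{MV}}_t:=\rho\bar r_t-\frac1t\sum_{s\le t}(r_s-\bar r_t)^2\ \ge\ b:=(1-\alpha)\mathrm{MV}_0\qquad\text{for all }t\le T.\tag{1}$$

An algorithm is **$\delta$-safe** if, on every instance, it violates (1) with probability at most $\delta$. Du, Wang and Huang require $\delta=0$.

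We assume a unique best arm $*\neq0$, which implies $\mu_*>\mu_0$. Let $N_i(t)$ count the pulls of arm $i$, and let $D_t=t-N_*(t)$. We use their pseudo-regret in cumulative form:

$$R_T=\mathbb E\Big[\sum_iN_i(T)(\mathrm{MV}_*-\mathrm{MV}_i)+\frac2T\sum_{i\ne j}N_i(T)N_j(T)(\mu_i-\mu_j)^2\Big].$$

The second term is at most $4D_T$, so $R_T=\Theta(\mathbb E D_T)$. Throughout, $T$ is sufficiently large. The positive constants $c,C$ may change between lines. They depend on the instance and on $\rho,\alpha$, but not on $T$, $\delta$ or the algorithm.

**Gates.** For $m,r\in[0,1]$, define

$$g(m,r)=\rho r-(r-m)^2-b,\qquad W_t(m)=\sum_{s\le t}g(m,r_s),\qquad X_t(m)=\sum_{s\le t}(r_s-m).$$

Then $|g|\le G:=\rho+1$. Expanding the squares gives

$$W_t(m)=t(\widehat{\mathrm{MV}}_t-b)-X_t(m)^2/t,\tag{2}$$

$$W_t(m+y)=W_t(m)+2yX_t(m)-ty^2.\tag{3}$$

We say that **gate $m$ is closed** at time $t$ if $W_t(m)<-1$. The running mean cannot cross a closed gate.

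**Lemma 1.** *(a) The constraint holds at time $t$ if and only if $W_t(m)\ge0$ for some $m$. (b) If it holds at time $t$ and gate $m$ is closed, then $X_{t-1}(m)$ and $X_t(m)$ are nonzero and have the same sign.*

*Proof.* Part (a) follows from (2) and $X_t(\bar r_t)=0$. In (b), equation (2) gives $|X_t(m)|>1$, and $X(m)$ moves by at most $1$ per round. ∎

**Bottlenecks.** One pull of arm $i$ changes $W(m)$ in expectation by

$$\phi_i(m)=\mathrm{MV}_i-b-(\mu_i-m)^2.$$

If $\mathrm{MV}_i>b$, this is positive exactly on the interval

$$J_i=(\mu_i-\lambda_i,\ \mu_i+\lambda_i),\qquad\lambda_i=\sqrt{\mathrm{MV}_i-b}.$$

Let $\phi=\max_{0\le i\le K}\phi_i$, which is positive at $\mu_0$ and $\mu_*$. The instance is **blocked** if $\phi<0$ somewhere on $[\mu_0,\mu_*]$. Otherwise, its **bottlenecks** are the zeros $z_1<\dots<z_k$ of $\phi$ in that interval.

Each bottleneck is the right endpoint of some $J_i$ and the left endpoint of some $J_j$ with $j\ne0$. Hence $k\le K$. If $\alpha\mathrm{MV}_0>2$, then $J_0\supset[0,1]$ and $k=0$.

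An instance is **nondegenerate** if there is no regular arm $i$ and no $m$ for which $g(m,r)=0$ holds $\nu_i$-almost surely. It suffices that each regular arm has an atom at $0$ or at least three support points.

## 3 A General Lower Bound for MV-CBP

**Theorem 1.** *For every nondegenerate instance $\nu$, there is $c>0$ such that the following hold for large $T$.*

1. *If $\nu$ is blocked, every $c$-safe algorithm has $R_T\ge cT$.*
2. *If $\nu$ has $k\ge1$ bottlenecks, every $\delta$-safe algorithm with $\delta\le cT^{-2^{-k}}$ has $R_T\ge cT^{1-2^{-k}}$.*

*If every regular arm has an atom at $0$, both bounds also hold for algorithms that know $\nu$ and need to be safe only on $\nu$.*

The proof uses two tools from Appendix A. Lemma 2 says that a supermartingale with bounded increments rises by less than $y$ throughout $n$ steps with probability $\Omega(\min\{1,y/\sqrt n\})$. Lemma 4 says that, with constant probability, the first few regular pulls close a given gate while the running mean is still to its left.

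*Proof.* Let $z<\mu_*$. The means of the arms played in the first $t$ rounds sum to at least $\mu_*t-D_t$. By Azuma's inequality, the event $\{X_t(z)<0,\ D_t<(\mu_*-z)t/2\}$ is exponentially unlikely. Therefore

$$\mathbb ED_t\ge ct\big(\Pr[X_t(z)<0]-e^{-ct}\big).\tag{4}$$

*Blocked instances.* Choose $z\in(\mu_0,\mu_*)$ with $\phi(z)<0$. Apply Lemma 4 with a large constant $y$, and consider its event and its stopping time $\tau$. If $\tau>T$, only a bounded number of regular pulls occur, so $X_T(z)<0$.

Otherwise $X_\tau(z)<0$ and $W_\tau(z)\le-y$. Every arm gives $W(z)$ a drift of at most $\phi(z)<0$. For large $y$, Azuma's inequality and a union bound over time show that the gate then stays closed with probability at least $1/2$. Lemma 1 gives $\Pr[X_T(z)<0]\ge c-\delta$, and (4) proves the first claim.

*The first bottleneck.* Each $W(z_j)$ is a supermartingale under any algorithm. Set $T_j=\lceil T^{2^{j-k}}\rceil$, so that $T_j\le T_{j-1}^2$ and $T_k=T$. Let $H_j$ be the event that either (1) is violated by round $T_j$, or

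$$X_{T_j}(z_j)<0\quad\text{and}\quad W_{T_j}(z_j)\le0.$$

Consider the event of Lemma 4 with $z=z_1$ and $y=3$. If $\tau>T_1$, then $H_1$ holds. If $\tau\le T_1$, Lemma 2 keeps $W(z_1)<-2$ throughout $[\tau,T_1]$ with conditional probability at least $c/\sqrt{T_1}$. In that case $H_1$ holds by Lemma 1. Thus $\Pr[H_1]\ge cT^{-2^{-k}}$.

*Later bottlenecks.* Let $\gamma=\min_j(z_j-z_{j-1})^2$. Suppose that $H_{j-1}$ holds and no violation has occurred by round $T_{j-1}$. By (3),

$$X_{T_{j-1}}(z_j)<0,\qquad W_{T_{j-1}}(z_j)\le-\gamma T_{j-1}.$$

Since $T_j\le T_{j-1}^2$, Lemma 2 keeps $W(z_j)<-\gamma T_{j-1}/2$ throughout $[T_{j-1},T_j]$ with constant conditional probability. Lemma 1 then gives $H_j$. An earlier violation also gives $H_j$, so $\Pr[H_j]\ge c\Pr[H_{j-1}]$.

We conclude that $\Pr[X_T(z_k)<0]\ge cT^{-2^{-k}}-\delta$, and (4) proves the second claim. Safety on other instances was used only in Lemma 4, which does not need it when the arms have atoms at $0$. ∎

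**Remark 1.** Bottlenecks are exact coincidences, but the bound also governs nearby problems. Raise $\alpha$ so that $b$ falls by $\varepsilon$, and keep the original $W$. The threshold in Lemma 1(b) becomes $-1-\varepsilon t$. The proof uses $W<-2$ up to round $T_1$ and $W<-\gamma T_{j-1}/2$ up to round $T_j$. For $k\ge2$, it therefore applies unchanged when $\varepsilon\le c/\sqrt T$. The perturbed problem has no bottleneck, yet its regret is at least $cT^{1-2^{-k}}$ for all large $T\le c/\varepsilon^2$.

### 3.1 Application to a Ladder of Arms

Fix $\rho$, $\mu_0$ and $K$, and let $\lambda=\sqrt{\alpha\mathrm{MV}_0}$. Set

$$\mu_i=\mu_0+2i\lambda,\qquad\sigma_i^2=2i\rho\lambda\qquad(1\le i<K),$$

$$\mu_K=\mu_0+(2K+1)\lambda,\qquad\sigma_K^2=(2K+1)\rho\lambda-3\lambda^2.$$

Let $\nu_i$ be the law on $\{0,\ \mu_i+\sigma_i^2/\mu_i\}$ with mean $\mu_i$. For small $\alpha$, this is a law on $[0,1]$ with variance $\sigma_i^2$ and an atom at $0$.

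Arm $K$ is best, with $\lambda_K=2\lambda$, and every other arm has $\lambda_i=\lambda$. Consecutive intervals touch at $\mu_0+(2i-1)\lambda$ for $i=1,\dots,K$. Theorem 1 therefore gives

$$R_T=\Omega\big(T^{1-2^{-K}}\big)$$

on one fixed instance, even for a learner that knows it. Already for $K=2$, this exceeds the worst-case rate $T^{2/3}$ of the unconstrained problem.

## 4 A Matching Algorithm for MV-CBP

MV-Relay moves from the default arm to the best arm along a chain of arms whose intervals overlap or touch. It always keeps a fallback arm that it could safely play for the rest of the horizon.

Let $L=\ln(2KT/\delta)$, $\beta=(\rho+3)\sqrt L$ and $n_0=\lceil L^6\rceil$. Let $\ell_{i,t}(m)$ be the average of $g(m,r)$ over the rewards seen from arm $i$, minus $\beta/\sqrt{N_i(t)}$. Arm $i$ is **certified** after round $t$ if some $m\in[0,1]$ satisfies

$$\ell_{i,t}(m)>0\qquad\text{and}\qquad W_t(m)\ge G+\frac{\beta^2}{4\ell_{i,t}(m)}.\tag{5}$$

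> **Algorithm 1: MV-Relay** (stop after round $T$)
>
> 1. Play arm $0$ for $\lceil GKn_0/(\alpha\mathrm{MV}_0)\rceil$ rounds, then play each regular arm $n_0$ times. Compute $\hat v_i=\rho\hat\mu_i-\hat\sigma_i^2-b$ from these samples.
> 2. Form a graph on the arms with $\hat v_i>1/L$. Let $o_{ij}=\sqrt{\hat v_i}+\sqrt{\hat v_j}-|\hat\mu_i-\hat\mu_j|$. Join $i$ and $j$ at cost $0$ if $o_{ij}>1/L$, and at cost $1$ if $|o_{ij}|\le1/L$.
> 3. Choose a cheapest simple path from $0$ to an arm maximizing $\hat v_i$. If there is none, play arm $0$ from now on.
> 4. For each edge $(i,j)$ of the path in order, repeat the following while $j$ is not certified: pull $j$ if $i$ is certified, and otherwise pull $i$.
> 5. Play the last arm of the path from now on.

**Theorem 2.** *Let $0<\delta\le1/T$. MV-Relay is $\delta$-safe. On every nondegenerate, unblocked instance with $k\ge0$ bottlenecks, it has*

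$$R_T\le C\,T^{1-2^{-k}}\ln^6(KT/\delta).$$

The proof is in Appendix B.

**Remark 2.** At $\delta=1/T$, Theorems 1 and 2 determine the optimal exponent of every nondegenerate instance. With $K$ regular arms, the possible exponents are exactly

$$0,\ \tfrac12,\ \tfrac34,\ \dots,\ 1-2^{-K},\ 1.$$

Intermediate values of $k$ are obtained by padding a shorter ladder with arms that always pay $0$.

## 5 Constraints That Hold with Certainty

We now return to $\delta=0$. A learner that knows nothing about the regular arms must always be able to retreat to the default, and this rules out sublinear regret beyond a bottleneck.

**Theorem 3.** *On every nondegenerate instance with a bottleneck, every $0$-safe algorithm has $R_T\ge cT$.*

The proof is in Appendix C.

### 5.1 Problem Formulation with a Known Range

If the reward range of an arm is known, retreat can eventually become unnecessary. Take $K=1$, $\mu_0=1/2$, $d=1/8$ and parameters $a,\sigma\in(0,d/2]$. The regular arm pays $r_+$ or $r_-$ with equal probability, where

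$$r_\pm=\mu_0+a+d\pm\sigma,\qquad\rho=d-a+\frac{\sigma^2}{a+d},\qquad\alpha=\frac{a^2}{\rho\mu_0}.$$

Then $\lambda_0=a$ and $\lambda_1=d$. The regular arm is best, and there is one bottleneck, at $z=\mu_0+a$.

We treat the default as the incumbent: it is played in the first $t_{\rm inc}$ rounds, where $t_{\rm inc}$ does not depend on $T$. Without such a track record, an informed learner would simply start on the regular arm. Let $R_T^\circ$ be the least regret among algorithms that have this start, know the instance, and satisfy (1) almost surely on it.

### 5.2 A Continuum of Exponents

Define

$$w=\sigma(2d-\rho),\qquad u=d+\sigma-\sqrt{(d+\sigma)^2-w},\qquad\kappa=\frac{d(2a+u)}{a(2d-u)}.$$

We have $0<w<2d\sigma$, and hence $0<u<\sigma$ and $\kappa>1$. For $0\le p<1/2$, let

$$\Phi_\kappa(p)=\int_0^\infty\frac{(1+y)^p-1}{y^{3/2}}\,dy+\int_0^{\kappa-1}\frac{(1+y)^p-1}{y^{3/2}}\,dy-\frac2{\sqrt{\kappa-1}}.$$

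This function is continuous and strictly increasing in both $p$ and $\kappa$. It is negative at $p=0$ and tends to infinity as $p\to1/2$, so it has a unique root $\theta(\kappa)$. For fixed $p>0$, it changes sign as $\kappa$ runs over $(1,\infty)$. Thus $\theta$ is a continuous decreasing bijection from $(1,\infty)$ onto $(0,1/2)$.

**Theorem 4.** *For every $a,\sigma\in(0,d/2]$ and every sufficiently large constant $t_{\rm inc}$,*

$$R_T^\circ=T^{1-\theta(\kappa)+o(1)}.$$

*The upper bound is attained by an algorithm that is safe for every sequence of regular rewards in $[r_-,r_+]$. As $a$ and $\sigma$ vary, the exponent takes every value in $(1/2,1)$.*

The proof is in Appendix D.

**Remark 3.** On these same instances, MV-Relay has regret $\tilde O(\sqrt T)$ for any polynomially small $\delta\le1/T$. Certainty therefore costs an extra factor $T^{1/2-\theta+o(1)}$. With high-probability safety, a brief favorable fluctuation suffices to cross. With certainty, the fluctuation must last while the number of regular pulls grows by the factor $\kappa$.

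## 6 Conclusion and Future Works

The $T$-independent conservative regret of Du, Wang and Huang does not extend to arbitrary slack, even among instances that admit sublinear regret. With high-probability safety, each bottleneck halves the distance from the regret exponent to $1$. With certainty and a known range, a continuum of exponents appears.

Our upper bound is instance-dependent, and its logarithmic factor is not optimized. A uniform minimax bound, the degenerate instances, and a version of Theorem 4 for general arms remain open.

## References

- Burkholder, D. L. 1966. Martingale transforms. *Annals of Mathematical Statistics*.
- Denisov, D.; Sakhanenko, A.; and Wachtel, V. 2018. First-passage times for random walks with non-identically distributed increments. *Annals of Probability*. arXiv:1611.00493.
- Du, Y.; Wang, S.; and Huang, L. 2021. A one-size-fits-all solution to conservative bandit problems. *AAAI*. arXiv:2012.07341.
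- Fournier, G.; Kuperwasser, E.; Munk, O.; Solan, E.; and Weinbaum, A. 2017. Approachability with constraints. arXiv:1712.00781.
- Hosseini, S. M. H.; Abbasi-Yadkori, Y.; and Vakili, S. 2026. Linear bandits under exact sliding-window constraints. arXiv:2610.08745.
- Kazerouni, A.; Ghavamzadeh, M.; Abbasi-Yadkori, Y.; and Van Roy, B. 2017. Conservative contextual linear bandits. *NeurIPS*.
- Kumar, R.; and Kleinberg, R. 2022. Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*. arXiv:2209.12013.
- Lamperti, J. 1960. Criteria for the recurrence or transience of stochastic process I. *Journal of Mathematical Analysis and Applications*.
- Sani, A.; Lazaric, A.; and Munos, R. 2012. Risk-aversion in multi-armed bandits. *NeurIPS*.
- Vakili, S.; and Zhao, Q. 2016. Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257.
- Wu, Y.; Shariff, R.; Lattimore, T.; and Szepesvári, C. 2016. Conservative bandits. *ICML*.
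- Yang, Y.; Wu, T.; Zhong, H.; Garcelon, E.; Pirotta, M.; Lazaric, A.; Wang, L.; and Du, S. S. 2022. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*.
- Zhang, J. 2026. Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

# Supplementary Material

## A Technical Tools

**Lemma 2.** *Let $Y$ be a supermartingale with increments bounded by $G$ in absolute value. For $y>0$ and $n\ge1$,*

$$\Pr[Y_t<Y_0+y\text{ for all }t\le n]\ge\tfrac18\min\{1,\ y/(G\sqrt n)\}.$$

*Proof.* By the Doob decomposition, $Y_t-Y_0\le M_t$, where $M$ is a martingale with $M_0=0$, increments bounded by $2G$ and conditional variances at most $G^2$. Put $H=2G\sqrt n$. By Kolmogorov's inequality, after any stopping time $M$ rises by $H$ within $n$ steps with probability at most $1/4$. This settles the case $y\ge H$.

Otherwise, let $\zeta$ be the first time that $Z=y-M$ leaves $(0,H)$, capped at $n$. Then

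$$y=\mathbb EZ_\zeta\le(H+2G)\Pr[Z_\zeta>0]\le4G\sqrt n\,\Pr[Z_\zeta>0].$$

On $\{Z_\zeta>0\}$, either $\zeta=n$ or $Z_\zeta\ge H$. In both cases $Z$ stays positive through time $n$ with conditional probability at least $3/4$. ∎

**Lemma 3.** *Let $z\in(\mu_0,\mu_*)$ satisfy $\phi(z)\le0$. Let $t'=\lceil t/(z-\mu_0)\rceil$ and suppose that $t+t'\le T$. Every $\delta$-safe algorithm satisfies*

$$\Pr[X_t(z)\ge0,\ W_t(z)<-2]\le C^{t+t'}\delta.$$

*Proof.* Call this event $F$. Suppose that $F$ occurs and the next $t'$ rewards all equal $\mu_0$. Since $g(z,\mu_0)\le0$, the gate stays closed. Meanwhile $X(z)$ moves from $[0,t]$ to a nonpositive value. By Lemma 1, the constraint is violated.

Define $\nu'$ by replacing each regular reward with $\mu_0$ independently with probability $q\le1/2$, where $q$ is small enough that $*$ remains best. Under $\nu'$, the event $F$ has probability at least $q^t\Pr_\nu[F]$. Each later round pays $\mu_0$ with probability at least $q$, whichever arm is pulled. Hence $q^{t+t'}\Pr_\nu[F]\le\delta$. ∎

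**Lemma 4.** *Let $\nu$ be nondegenerate, let $z\in(\mu_0,\mu_*)$ satisfy $\phi(z)\le0$, and let $y\ge3$. There are constants $n,c$ with the following property. Let $\tau$ be the round of the $n$-th regular pull, or $\infty$ if there is none. For large $T$ and every $c$-safe algorithm, with probability at least $c$:*

- *$W_t(z)\le0$ for all $t\le\min\{\tau,T\}$;*
- *if $\tau\le T$, then $W_\tau(z)\le-y$ and $X_\tau(z)<0$.*

*If every regular arm has an atom at $0$, no safety assumption is needed.*

*Proof.* For each regular arm, $g(z,r)$ has nonpositive mean and is not almost surely zero. So there is $p>0$ with $\nu_i\{r:g(z,r)\le-p\}\ge p$ for all $i$. Let $n=\lceil y/p\rceil$. Let $E$ be the event that the first $n$ regular pulls, or all of them if there are fewer, return such rewards. Then $\Pr[E]\ge p^n$, and both claims about $W$ hold on $E$.

If $X_\tau(z)\ge0$, then $\tau\le n+n/(z-\mu_0)$. Summing Lemma 3 over these finitely many times gives

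$$\Pr[E,\ \tau\le T,\ X_\tau(z)\ge0]\le C\delta.$$

This is at most $p^n/2$ for small $\delta$.

With atoms at $0$, use zero rewards to define $E$. Since $g(z,0)<0$, the claims about $W$ hold as before, and $X_\tau(z)<0$ is automatic. ∎

Now consider the excursions of a simple symmetric random walk from a fixed level. An excursion starting at step $n$ is **$\kappa$-long** if it goes above the level and lasts more than $(\kappa-1)n$ steps.

**Lemma 5.** *Let $\kappa>1$ and $0<p<\theta(\kappa)<p'<1/2$. Suppose that the walk is at the level at a sufficiently large step $s$. For $x\ge s$, the probability $Q$ that no $\kappa$-long excursion starts in $[s,x]$ satisfies*

$$c(s/x)^{p'}\le Q\le(s/x)^p.$$

*Proof.* Excursion lengths $\xi$ are i.i.d., their signs are independent and fair, and $\Pr[\xi=2l]\sim l^{-3/2}/(2\sqrt\pi)$. Fix $q\in\{p,p'\}$ and let $f(y)=(1+y)^q-1$. For an excursion starting at step $n$,

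$$\begin{aligned}
\mathbb E\big[(1+\xi/n)^q\,\mathbf 1\{\text{not long}\}\big]-1
&=\tfrac12\mathbb Ef(\xi/n)+\tfrac12\mathbb E\big[f(\xi/n);\ \xi\le(\kappa-1)n\big]-\tfrac12\Pr[\xi>(\kappa-1)n]\\
&=\frac{\Phi_\kappa(q)+o(1)}{\sqrt{8\pi n}}.
\end{aligned}$$

The last step is convergence of Riemann sums, justified by the integrable bound $f(y)y^{-3/2}\le\min\{y^{-1/2},y^{q-3/2}\}$.

Let $Z_l$ be the $q$-th power of the $l$-th return time, set to zero once a long excursion has occurred, with $Z_0=s^q$. For large $s$, this is a supermartingale if $q=p$ and a submartingale if $q=p'$. Stop at the first return after step $x$, which takes a bounded number of excursions. The stopped value is positive with probability $Q$. For $q=p$, optional stopping gives $s^p\ge x^pQ$.

For $q=p'$, condition on a return at step $n\le x$ with no long excursion so far. The next excursion passes $x$ without being long with probability at least $\frac12\Pr[\xi>x-n]$, because it may go downward. The tail of $\xi$ also gives

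$$\mathbb E[(n+\xi)^{p'};\ \xi>x-n]\le Cx^{p'}\Pr[\xi>x-n].$$

Summing over returns bounds the expected stopped value by $2Cx^{p'}Q$. By optional stopping, that value is at least $s^{p'}$. ∎

## B Proof for MV-Relay (Theorem 2)

**Concentration.** Give each arm a tape of $T$ independent rewards, read in order. Let $\mathcal E$ be the event that every block of $n$ consecutive entries, on every tape and for every $n$, has its sum and its sum of squares within $\sqrt{Ln}$ of their expectations. Hoeffding's inequality gives $\Pr[\mathcal E^c]\le4KT^2e^{-2L}\le\delta$. On $\mathcal E$, for every such block of arm $i$ and every $m\in[0,1]$,

$$\Big|\sum_{\text{block}}\big(g(m,r)-\phi_i(m)\big)\Big|\le\beta\sqrt n,\qquad\phi_i(m)-\frac{2\beta}{\sqrt{N_i(t)}}\le\ell_{i,t}(m)\le\phi_i(m).\tag{6}$$

**Safety.** During Step 1, $W_t(\mu_0)\ge0$, and further default pulls would only increase it.

Suppose that $\mathcal E$ holds and arm $i$ is certified at $m$, with $\ell=\ell_{i,t}(m)$. Its next $n$ pulls change $W(m)$ by at least $n\ell-\beta\sqrt n\ge-\beta^2/(4\ell)$. By (5) and Lemma 1, playing $i$ for all remaining rounds is safe, even after one pull of another arm.

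It follows by induction that, throughout the work on an edge $(i,j)$, playing $i$ for all remaining rounds is safe. Pulling $i$ preserves this property, and $j$ is pulled only when $i$ is certified. The edge ends only when $j$ is certified, so the property passes to $j$. Hence (1) holds on $\mathcal E$, on every instance.

**The path.** Now fix a nondegenerate, unblocked instance. If Step 1 uses the whole horizon, then $T\le CL^6$ and the regret bound is immediate. Otherwise, on $\mathcal E$ the estimates have error $O(L^{-5/2})=o(1/L)$. For large $T$, the algorithm therefore identifies $*$ and builds the following graph. Its vertices are the arms with $\mathrm{MV}_i>b$. Overlapping intervals are joined at cost $0$, and intervals that only touch are joined at cost $1$.

The bottlenecks split $[\mu_0,\mu_*]$ into $k+1$ pieces, each covered by the open intervals $J_i$. The arms whose intervals meet one piece are connected at cost $0$, and neighboring pieces are linked at cost $1$. Conversely, no $J_i$ contains a bottleneck, so every path must cross each bottleneck along a cost-one edge. A cheapest path thus has exactly $k$ cost-one edges, each crossing a bottleneck from left to right.

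For an edge $(i,j)$, let $t_0\ge n_0$ and $t_{\rm end}$ be the times at which work on it starts and ends, both capped at $T$. The edge is *active* at the times $t_0\le t<t_{\rm end}$.

**Cost-zero edges.** Choose $m\in J_i\cap J_j\cap[0,1]$. On $\mathcal E$, while the edge is active,

$$W_t(m)\ge-Gt_0+c(t-t_0)-2\beta\sqrt t,\qquad\ell_{j,t}(m)\ge c/2.$$

Since $\beta^2=o(t_0)$, arm $j$ is certified by time $Ct_0$. Thus

$$t_{\rm end}\le Ct_0\quad\text{on }\mathcal E.\tag{7}$$

**Cost-one edges.** We prove that for all $x>0$,

$$\Pr[t_{\rm end}>x,\ \mathcal E\mid\mathcal F_{t_0}]\le Ct_0/\sqrt x,\tag{8}$$

where $\mathcal F_t$ is the history after round $t$.

Let $z=\mu_i+\lambda_i=\mu_j-\lambda_j$ and $\lambda=\min\{\lambda_i,\lambda_j\}$. Write $W_t=W_t(z)$ and $X_t=X_t(z)$. For $0\le y\le\lambda$, both $\phi_i(z-y)$ and $\phi_j(z+y)$ are at least $\lambda y$. In parts (i)–(iii) below, we work on $\mathcal E$ at active times $t\ge t_0^2\ge L^{12}$, so $\beta=O(t^{1/24})$.

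*(i) A sufficient condition for certification.* Let $N_i'(t)$ and $N_j'(t)$ count the pulls since $t_0$. Their sum is $t-o(t)$, and $X_t=\lambda_jN_j'(t)-\lambda_iN_i'(t)+o(t)$. So there is a constant $c_1>0$ such that

$$X_t\le0\ \Longrightarrow\ N_i'(t)\ge c_1t,\qquad X_t\ge-2t^{4/5}\ \Longrightarrow\ N_j'(t)\ge c_1t.\tag{9}$$

Suppose that some $y\in[t^{-1/3},t^{-1/5}]$ satisfies

$$W_t+2y|X_t|-ty^2\ge G+\frac{\beta^2}{2\lambda y}.\tag{10}$$

If $X_t\le0$, then (6) and (9) give $\ell_{i,t}(z-y)\ge\lambda y/2$, and (3) shows that $i$ is certified at $z-y$. If $X_t\ge0$, the same argument certifies $j$ at $z+y$, which is impossible at an active time. Hence (10) implies that $X_t<0$ and that the next pull is $j$.

*(ii) The running mean stays close to the gate.* By (6), $W_t\ge-Gt_0-2\beta\sqrt t=-o(t^{3/5})$. If $X_t\le-t^{4/5}$, then (10) holds with $y=t^{-1/5}$, so the next pull is $j$.

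Set $t_1=\lceil2(1+\lambda)t_0^2/\lambda\rceil$. We claim that

$$X_t\ge-2t^{4/5}\quad\text{at all active times }t\ge t_1.\tag{11}$$

Some $s\in[t_0^2,t]$ has $X_s>-s^{4/5}$. Otherwise only $j$ would be pulled after time $t_0^2$, which gives the contradiction $X_t\ge-t_0^2+\lambda(t-t_0^2)-\sqrt{Lt}>0$. Take the last such $s$. Rounds $s+2,\dots,t$ all pull $j$, and any $n$ consecutive pulls of $j$ change $X$ by at least $\lambda n-\sqrt{Ln}\ge-L/(4\lambda)$. Thus $X_t\ge-t^{4/5}-1-L/(4\lambda)$, which proves (11).

*(iii) A small surplus completes the crossing.* Suppose that $t\ge t_1$ and $W_t\ge t^{9/20}$. Let $n=\lceil4t^{4/5}/\lambda\rceil\le t$, and assume that the edge is still active at time $t+n$. For $s\in[t,t+n]$,

$$W_s\ge t^{9/20}-2\beta\sqrt n\ge t^{9/20}/2,$$

because $\frac1{24}+\frac25<\frac9{20}$. Since also $\frac1{12}+\frac13<\frac9{20}$, condition (10) holds at each such $s$ with $y=s^{-1/3}$. So all $n$ pulls are of $j$, and $X_{t+n}<0$. But (11) gives $X_{t+n}\ge-2t^{4/5}+\lambda n-\sqrt{Ln}>0$. This contradiction shows that $t_{\rm end}\le2t$.

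*(iv) The wait for a surplus.* We now condition only on $\mathcal F_{t_0}$. Let $\zeta$ be the first time $t\ge t_1$ at which the edge is inactive, or $W_t\ge t^{9/20}$, or $N_j'(t)<c_1t$. This stopping time is bounded. By (9), (11) and (iii), we have $t_{\rm end}\le2\zeta$ on $\mathcal E$.

Both arms have zero drift at $z$, so $M_t=W_{t\wedge\zeta\wedge t_{\rm end}}-W_{t_0}$ is a martingale with increments bounded by $G$. Arm $j$ is regular, so nondegeneracy gives $v:=\operatorname{Var}_{\nu_j}g(z,r)>0$. Fix an integer $x\ge t_1$ and put $H=\sqrt{c_1vx}\ge G$. On $\{\zeta>x\}$, the predictable quadratic variation satisfies $\langle M\rangle_x\ge H^2$.

Let $\zeta'$ be the first time that $|M|\ge H$. Doob's inequality gives $\Pr[\zeta'\le x]\le\mathbb E|M_x|/H$. Since $|M_{x\wedge\zeta'}|\le2H$, we also have

$$\mathbb E\langle M\rangle_{x\wedge\zeta'}=\mathbb EM_{x\wedge\zeta'}^2\le2H\,\mathbb E|M_x|.$$

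Markov's inequality now yields

$$\Pr[\zeta>x]\le3\,\mathbb E|M_x|/H=6\,\mathbb EM_x^+/H.$$

By the definition of $\zeta$,

$$M_x^+\le|M_{t_1}|+\zeta^{9/20}+G+Gt_0,$$

and $\mathbb E|M_{t_1}|\le G\sqrt{t_1}\le Ct_0$. Let $A=\sup_{x>0}\sqrt x\,\Pr[\zeta>x]$, which is finite. Values $x<t_1$ contribute at most $Ct_0$, so $A\le C(t_0+\mathbb E\zeta^{9/20})$. On the other hand,

$$\mathbb E\zeta^{9/20}\le\int_0^\infty\min\{1,Ay^{-10/9}\}\,dy=10A^{9/10}.$$

Together these inequalities give $A\le Ct_0$, which proves (8).

**Combining the edges.** If $k=0$, then (7) gives $D_T\le Cn_0$ on $\mathcal E$, and $\mathcal E^c$ contributes at most $\delta T\le1$. Otherwise, let $\tau_l$ be the end of the $l$-th cost-one edge. We claim that

$$\Pr[\tau_l>x,\ \mathcal E]\le Cn_0x^{-2^{-l}}\qquad(x>0).$$

The left side vanishes for $x\ge T$, and for $x<T$ an additive $\delta\le1/T$ can be absorbed into the right side. For $l=1$, the claim follows from (7) and (8). Given the claim for $l$, the same two bounds yield

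$$\begin{aligned}
\Pr[\tau_{l+1}>x,\ \mathcal E]
&\le\delta+\mathbb E\big[\mathbf 1_{\mathcal E}\min\{1,C\tau_l/\sqrt x\}\big]\\
&=\delta+\int_0^1\Pr[\tau_l>y\sqrt x/C,\ \mathcal E]\,dy\ \le\ \delta+Cn_0x^{-2^{-l-1}}.
\end{aligned}$$

The integral is finite because $2^{-l}<1$. Finally, $D_T\le C\tau_k$ on $\mathcal E$. Integrating the tail up to $T$ gives $\mathbb ED_T\le\delta T+Cn_0T^{1-2^{-k}}$. ∎

## C Proof for Certain Safety (Theorem 3)

Let $z$ be a bottleneck and $t=\lfloor(z-\mu_0)T/4\rfloor$. We may assume that $\mathbb EN_*(t)\ge t/2$, since otherwise the regret is already linear. By Lemma 3 with $\delta=0$, the event $W_t(z)<-2$ almost surely implies $X_t(z)<0$. By (4), it suffices to show that $\Pr[W_t(z)<-2]\ge c$.

If $\phi_*(z)<0$, this follows from $\mathbb EW_t(z)\le\phi_*(z)t/2$ and $W_t(z)\ge-Gt$.

If $\phi_*(z)=0$, let $M_t\ge W_t(z)$ be the martingale part of $W(z)$. Nondegeneracy gives $\mathbb EM_t^2\ge ct$, and Azuma's inequality gives $\mathbb EM_t^4\le Ct^2$. By Hölder's inequality, $\mathbb EM_t^-=\frac12\mathbb E|M_t|\ge c\sqrt t$. By the Cauchy–Schwarz inequality,

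$$\mathbb EM_t^-\le2+G\sqrt{t\Pr[M_t<-2]}.$$

Hence $\Pr[M_t<-2]\ge c$, as required. ∎

## D Proof for the Continuum of Exponents (Theorem 4)

Let $z'=z+u$. Direct substitution gives

$$g(z+y,\mu_0)=-2ay-y^2,\qquad g(z+y,r_\pm)=\mp w+2y(d\pm\sigma)-y^2.$$

Since $0<u<\sigma\le d/2$, we have $z'<r_-$ and the following two facts.

- **(F1)** We have $g(z',r_+)=0$ and $g(z',r_-)>0$. By concavity, $g(z',r)\ge0$ for all $r\in[r_-,r_+]$.
- **(F2)** For $m\in[z,z']$, both $g(m,\mu_0)$ and $g(m,r_+)$ are nonpositive, and their sum is at most $-c$.

Let $S_n$ be the number of rewards $r_-$ minus the number of rewards $r_+$ among the first $n$ entries of an infinite tape for the regular arm. This is a simple random walk. After $n$ regular pulls and $N_0$ default pulls,

$$\begin{gathered}
W(z)=wS_n,\qquad X(z)=dn-aN_0-\sigma S_n,\\
W(z')=u(2d-u)\Big(n-\kappa\frac adN_0\Big)+(w-2u\sigma)S_n.
\end{gathered}\tag{12}$$

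Set $h=\lceil G/w\rceil$ and $s=\lceil\ln^2T\rceil$. For a small constant $\eta>0$, let $\mathcal D$ be the event that $|S_n|\le\eta n$ for all $n\ge s$. By Hoeffding's inequality, $\Pr[\mathcal D^c]$ decays faster than every power of $T$. Below, constants multiplying $\eta$ or $\sqrt\eta$ do not depend on $\eta$.

**Upper bound.** After the initial rounds, pull the regular arm if $W_t(z')\ge0$ or if $W_t(m)\ge G$ for some $m\in[\mu_0,z]$. Otherwise pull the default.

By (F1), once $W(z')\ge0$ it remains so. Until then, each pull preserves the existence of an $m\in[\mu_0,z]$ with $W(m)\ge0$, because $g(m,\mu_0)\ge0$ on that interval and $|g|\le G$. The rule is therefore safe for all reward sequences in $[r_-,r_+]$.

The rule chooses the default only when $W(\mu_0)<G$. Since $W(\mu_0)\ge a^2N_0-Gn$, we always have $N_0\le C(n+1)$.

Now suppose that $\mathcal D$ holds and the default is chosen when $n\ge s$. Then $W(z-\sqrt\eta)<G$, so (3) gives $X(z)\ge-C\sqrt\eta\,n$. Apply this at the most recent default pull, or use $N_0\le Cs$ if that pull preceded the $s$-th regular pull. We obtain

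$$\frac adN_0\le(1+C\sqrt\eta)\,n\quad\text{whenever }n\ge s^2.$$

Fix $\kappa'>\kappa$, and suppose that a $\kappa'$-long excursion from level $h$ starts at step $n\ge s^2$. During it, $W(z)\ge G$, so the default is not pulled. At its end $n'>\kappa'n$, equation (12) gives

$$W(z')\ge u(2d-u)\,n'\Big(1-\frac\kappa{\kappa'}(1+C\sqrt\eta)\Big)-C\eta n'\ge0$$

for small $\eta$. The default is never pulled again, so $D_T\le Cn$. The same bound holds if the horizon ends earlier.

Let $s'$ be the first visit of $S$ to $h$ at or after step $s^2$. The reflection principle gives $\Pr[s'>x]\le Cs^2/\sqrt x$, so $\mathbb E(s')^p\le Cs^2$ for each $0<p<\theta(\kappa')$. Lemma 5 then yields

$$\Pr[D_T>Cx]\le\Pr[\mathcal D^c]+Cs^2x^{-p}.$$

Integrating gives $R_T^\circ\le CT^{1-p}\ln^4T$. By continuity of $\theta$, we can take $p$ arbitrarily close to $\theta(\kappa)$.

**Lower bound.** Fix an algorithm that is almost surely safe on the instance. We first show that, for a small constant $c_2$, almost surely

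$$\text{no time }t\le c_2T\text{ has }\bar r_t\in[z,z']\text{ with both gates }z,z'\text{ closed.}\tag{13}$$

From such a history, all later regular rewards equal $r_+$ with positive probability. By (F2), both gates then stay closed, so Lemma 1 gives $\bar r_T\in[z,z']$. Since $\mu_0<z<z'<r_+$, each arm must be played at least $c_3T$ times after round $t$, where $c_3>0$ can be fixed for all small $c_2$. By (2) and (F2),

$$T(\widehat{\mathrm{MV}}_T-b)=W_T(\bar r_T)\le Gc_2T-c\,c_3T.$$

This is negative for small $c_2$, contradicting safety. So (13) holds.

Fix $\kappa'\in(1,\kappa)$ and $p'\in(\theta(\kappa'),1/2)$. Let $E$ be the event that:

- the first $h$ steps of $S$ are downward;
- $S_n\le-h$ for $h\le n\le s$;
- no $\kappa'$-long excursion from level $-h$ starts in $[s,T]$.

Lemmas 2 and 5 and the strong Markov property give $\Pr[E]\ge cs^{-1/2}T^{-p'}$. The same bound, with a smaller $c$, holds for $E\cap\mathcal D$.

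Take $t_{\rm inc}>\max\{h/a,\ (G+1)/u^2\}$. Then $\bar r_t<z$ up to and including the $h$-th regular pull. On $E\cap\mathcal D$, we prove by induction from that round until round $\lfloor c_2T\rfloor$ that:

- **(a)** gate $z'$ is closed and $\bar r_t<z'$;
- **(b)** if the current value of $S$ is at most $-h$, then $\bar r_t<z$.

Whenever $S\le-h$ and $\bar r_t<z$, equation (3) gives $W_t(z')\le-u^2t<-G-1$. This proves the base case. It also shows that gate $z'$ is closed at time $t$ whenever $S\le-h$ at time $t-1$.

Suppose instead that $S>-h$ at time $t-1$. The walk is then inside an upward excursion that began at some step $n'\ge s$. At the $n'$-th regular pull, (b) and (12) gave $aN_0>dn'$, and $N_0$ has not decreased since. The excursion is not $\kappa'$-long, so at most $\kappa'n'$ regular pulls have occurred by time $t$. By (12),

$$W_t(z')\le-u(2d-u)(\kappa-\kappa')n'+C\eta n'<-1$$

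for small $\eta$ and large $T$.

In both cases gate $z'$ is closed at time $t$, and Lemma 1 gives (a). If $S\le-h$ at time $t$, then gate $z$ is closed too, and (13) gives (b). This completes the induction.

At time $t=\lfloor c_2T\rfloor$ we therefore have $\bar r_t<z'<r_-$, which requires at least $cT$ default pulls. Hence $R_T^\circ\ge cT^{1-p'}/\ln T$, and $p'$ can be taken arbitrarily close to $\theta(\kappa)$.

**Range of exponents.** The quantity $\kappa$ is continuous on the connected set $(0,d/2]^2$. It tends to $1$ as $\sigma\to0$ with $a$ fixed, and to infinity as $a\to0$ with $\sigma$ fixed. So $\kappa$ takes every value in $(1,\infty)$, and $1-\theta(\kappa)$ takes every value in $(1/2,1)$. ∎
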